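# Low-Rank Value Matrices Force a Low-Rank Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted Markov Decision Processes (MDPs) in which the $S\times A$ value matrix of every deterministic policy has rank at most $d$. This assumption lets each policy have its own singular subspaces and makes no mention of the transition kernel. We show that it nevertheless determines the form of the kernel. Let $H=1/(1-\gamma)$, and suppose that under one policy, every state has an action whose advantage is at least $\eta$ in absolute value. Then the rewards and the kernel factor exactly through $O(dH\log(1/\eta))$ state features and as many action features. This number is optimal up to a universal constant. With no assumption other than the rank, $\widetilde O(dH^2/\varepsilon^2)$ common features represent all value matrices with root-mean-square error $\varepsilon$, and $\Omega(d/\varepsilon^2)$ can be necessary. Finally, in the first setting and under the usual spikiness and conditioning assumptions, one dataset of size nearly linear in $S+A$ gives an entry-wise estimate of any Bellman backup. It therefore suffices to plan for a new reward function of arbitrary rank.

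## 1 Introduction

The cost of learning in a tabular MDP is proportional to the number $SA$ of (state, action) pairs. Low-rank structure can bring this factor down to $S+A$ [1, 2, 3]. Stojanovic, Jedra and Proutiere [1] obtain this gain from an assumption on values alone. They define the *rank of an MDP* as the largest rank of $Q^\pi$ over deterministic policies $\pi$. Their algorithm LoRa-PI estimates new singular subspaces for each policy it visits. They choose policy iteration because the iterates of value iteration leave the set of matrices covered by the assumption.

This raises a question about the definition itself. *Does an MDP of rank $d$ have one latent structure, or can its $A^S$ policies have unrelated ones?* We show that there is one structure, and we determine its size.

**Contributions.**

*1. A sharp structure theorem.* Suppose that under some policy the choice of action matters by at least $\eta$ in every state. We prove that
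$$p(s'|s,a)=\phi(s)^\top x(a,s')+\psi(a)^\top y(s,s') \tag{1}$$
for features $\phi,\psi$ of dimension $O(dH\log(1/\eta))$, independently of $S$ and $A$ (Theorem 1). We give a matching example in which spikiness and condition numbers are bounded in terms of $d$ alone (Theorem 2).

*2. Common features for every low-rank MDP.* When actions may be tied, no exact statement holds. We prove an approximate one whose dependence on $d$ and $\varepsilon$ is optimal up to logarithmic factors (Theorem 3).

*3. Learning the model.* The proof of Theorem 1 leads to an algorithm that estimates any Bellman backup entry-wise. It assumes conditioning only for the value matrices of deterministic policies (Theorem 4).

| Work | Assumption | Conclusion |
|---|---|---|
| [3, 4] | factored rewards and kernel | low-rank value matrices |
| [5] | one linear feature map fits all policies; actions matter | linear kernel |
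| [1] | rank, spikiness, conditioning | near-optimal policy for the given reward |
| Theorem 1 | rank; actions matter | factored rewards and kernel |
| Theorem 3 | rank | approximate common features |
| Theorem 4 | those of [1]; actions matter | near-optimal policy for any reward |

*Table 1: Assumptions on values and assumptions on the model.*

**Notation.** The norm $\|\cdot\|_\infty$ is the largest absolute entry, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. For a distribution $\nu$ on pairs, $\|X\|_\nu^2=\sum_{s,a}\nu(s,a)X(s,a)^2$, and $\mathrm{dist}_\nu$ is the associated distance. The letters $c,C$ denote positive universal constants, and $\widetilde O$ hides logarithmic factors.

## 2 Related Work

**Low-rank MDPs.** Shah et al. [2] assume that the optimal value matrix has low rank. Sam et al. [3] also consider low rank for all near-optimal policies and, as their strongest assumption, a kernel of low Tucker rank. The kernels in [3, 4] consist of one of the two terms of (1). Deducing low-rank values from such a model is immediate. We are not aware of an earlier converse.

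**From values to models.** The closest result is due to Weisz, György and Szepesvári [5]. They consider finite-horizon MDPs whose action-value functions are all linear in one given feature map. They show that the kernel is linear too, once states where the action hardly matters are skipped. We borrow from them the notion of range, which we evaluate at a single policy, and the idea of skipping.

Their argument takes linear combinations of value functions. This preserves membership in a linear space but does not preserve rank. In our setting, the existence of a common linear space is what must be proved. Our states may also be revisited, so switching the action at one state changes the effect of switching it at another.

**Spaces of low-rank matrices.** We use an observation of Flanders [6] on linear spaces of bounded rank. Our rank bound combines the normalization of Kempf and Ness [7], also known as operator scaling [8], with a fourth-moment calculation familiar from noncommutative Khintchine inequalities [9]. Scaling was used to prove other rank bounds in [10, 11]. We also use a partition lemma usually attributed to K. Ball; see [12] for its version for digraphs.

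## 3 Preliminaries

### 3.1 Low-rank Markov Decision Processes

The MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, kernel $p$, expected rewards $r$ and discount factor $\gamma\in(0,1)$. Policies are deterministic and stationary unless stated otherwise. For $f\in\mathbb R^S$, let $Pf$ be the $S\times A$ matrix with entries $\sum_{s'}p(s'|s,a)f(s')$. Put $\mathcal F(f)=r+\gamma Pf$, so that $Q^\pi=\mathcal F(V^\pi)$. The transition matrix of $\pi$ is $P_\pi$, and $G_\pi=(\mathrm{Id}-\gamma P_\pi)^{-1}$.

Throughout, $\operatorname{rank}Q^\pi\le d$ for all $\pi$, and rewards are scaled so that $\|Q^\pi\|_\infty\le1$ for all $\pi$. The spikiness of a matrix $Q$ is $\sqrt{SA}\|Q\|_\infty/\|Q\|_{\mathrm F}$. Its condition number is the ratio of its largest and smallest nonzero singular values.

**Definition 1 (Range).** The range of a state $s$ under $\pi$ is $\mathrm{rg}_\pi(s)=\max_a|Q^\pi(s,a)-V^\pi(s)|$.

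A lower bound on the range only asks that *some* action differ in value from $\pi(s)$. Unlike a suboptimality gap, it allows any number of near-ties.

### 3.2 Latent dimension

**Definition 2 (Feature space, latent dimension).** A *feature space of order $k$* is the linear space of all matrices $(\phi(s)^\top x(a)+\psi(a)^\top y(s))_{s,a}$, where $\phi:\mathcal S\to\mathbb R^k$ and $\psi:\mathcal A\to\mathbb R^k$ are fixed and $x,y$ are arbitrary. The *latent dimension* $k^\star$ of the MDP is the least order of a feature space containing $r$ and all the matrices $p(s'|\cdot,\cdot)$.

Matrices in a feature space of order $k$ have rank at most $2k$. The sum of feature spaces of orders $k_1$ and $k_2$ is a feature space of order $k_1+k_2$.

## 4 The Latent Structure of Low-Rank MDPs

### 4.1 Exact structure

**Theorem 1.** Suppose that some policy $\pi$ satisfies $\mathrm{rg}_\pi(s)\ge\eta>0$ for all $s$. Then
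$$k^\star\le C\,dH\log(4/\eta).$$

In particular, $\mathcal F(f)$ has rank $O(dH\log(4/\eta))$ for *every* vector $f$. This covers the iterates of value iteration and the value matrices of randomized policies. No spikiness or conditioning is assumed.

The proof is in Appendix A. We partition the states into $O(H\log(4/\eta))$ cells, within which switching one action hardly affects the other states. The policies that vary on one cell then have values close to the vertices of a box. The key lemma states that a linear family of matrices with low rank at such points has low rank everywhere, up to a constant factor.

**Theorem 2.** Let $d\ge3$, $\gamma\ge1/2$ and $0<\eta\le1/100$. There is an MDP satisfying the hypothesis of Theorem 1 such that every $Q^\pi$ has rank $d$, spikiness at most $3\sqrt d$ and condition number at most $3d$, while
$$k^\star\ge c\,dH\log(1/\eta)\qquad\text{and}\qquad k^\star\ge S/24 .$$

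Theorem 1 is thus tight in $d$, $H$ and $\eta$ simultaneously. Letting $\eta\to0$ also shows that well-conditioned MDPs of rank three can have latent dimension proportional to $S$. The construction is in Appendix B.

### 4.2 Approximate structure

The range assumption can be removed if we only ask to approximate the value matrices.

**Theorem 3.** (i) For every MDP of rank at most $d$, every distribution $\nu$ on $\mathcal S\times\mathcal A$ and every $\varepsilon\in(0,1)$, there is a feature space $\mathcal L$ of order at most
$$C\,\frac{dH^2}{\varepsilon^2}\log\frac{2H}{\varepsilon}$$
such that $\mathrm{dist}_\nu(Q^\pi,\mathcal L)\le\varepsilon$ for all $\pi$.

(ii) If $d\ge6$, $\varepsilon\le1/12$ and $H\ge4\log_2(1/\varepsilon)$, then for some MDP of rank at most $d$ and some $\nu$, every such space has order at least $cd/\varepsilon^2$.

The proof is in Appendix C. Part (i) extends to randomized stationary policies, whose value functions are convex combinations of those of deterministic policies [13].

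## 5 Low-Rank Model Estimation

We now have access to a generative model, with observed rewards bounded by $1-\gamma$ in absolute value. As in [1], every $Q^\pi$ has spikiness at most $\alpha$ and condition number at most $\kappa$. The learner is given $\beta=\alpha\kappa\sqrt d$, a number $\eta>0$, and a policy $\pi$ whose ranges are all at least $\eta$.

The algorithm writes an arbitrary vector $f$, approximately, as a short linear combination of value functions. It then completes their value matrices separately, so the conditioning of $Pf$ plays no role.

*Phase 1. Partition.* Use short rollouts to build cells like those in the proof of Theorem 1.

*Phase 2. Data collection.* Store transitions from a few random rows and columns, and from two further actions per state.

*Phase 3. Backup.* Given $f$, split it into one component per cell. From each component, repeatedly subtract a multiple of $V^\sigma-V^{\sigma'}$, where $\sigma,\sigma'$ are read off the signs of the residual. Return the corresponding combination of the completed matrices $Q^\sigma-Q^{\sigma'}$. This phase draws no samples.

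**Theorem 4.** Let $\varepsilon,\delta\in(0,1)$. The algorithm draws
$$\widetilde O\!\left(\frac{\beta^6H^6}{\eta^2}\cdot\frac{S+A}{\varepsilon^2}\right)$$
samples. For any $f$ with $\|f\|_\infty\le1$ chosen independently of them, its output $\widehat X$ satisfies $\|\widehat X-\gamma Pf\|_\infty\le\varepsilon$ with probability at least $1-\delta$.

**Corollary 1.** One can draw $\widetilde O(\beta^6H^{11}(S+A)/(\eta\varepsilon)^2)$ samples with the following property. Given afterwards any reward matrix $r'$ with $\|r'\|_\infty\le1-\gamma$, chosen independently of the samples, one can compute a policy that is $\varepsilon$-optimal for $r'$ with probability at least $1-\delta$.

The full algorithm and the proofs are in Appendix D. The matrix $r'$ and its value matrices may have full rank. For the original reward, LoRa-PI has better polynomial factors, and we have not optimized ours. Some assumption like that on the range is necessary: with a constant positive reward, every kernel has $d=\alpha=\kappa=1$.

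## 6 Conclusion

When actions matter, low rank of all value matrices is an assumption on the model. The worst-case latent dimension is $\Theta(dH\log(1/\eta))$, and under the assumptions of [1] the model can be learned at a cost nearly linear in $S+A$. Common features survive in approximate form in every low-rank MDP. We leave open the correct power of $H$ in Theorem 3, and whether bounded spikiness and conditioning make that theorem hold entry-wise.

## A Exact Structure Analysis

### A.1 Harmonic functions

For $B\subseteq\mathcal S$, let $\tau_B=\inf\{t\ge0:s_t\in B\}$, with $\gamma^\infty=0$, and let
$$\mathcal H_\pi(B)=\{f\in\mathbb R^S: f(s)=\gamma(P_\pi f)(s)\text{ for all }s\notin B\}.$$
We use four standard consequences of the Bellman equations.

* **(F1)** If $f\in\mathcal H_\pi(B)$, then $f(s)=\mathbb E_s^\pi[\gamma^{\tau_B}f(s_{\tau_B})]$. Every function on $B$ extends uniquely to an element of $\mathcal H_\pi(B)$, with the same sup norm.
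* **(F2)** If $\sigma=\pi$ outside $B$, then $\mathcal H_\sigma(B)=\mathcal H_\pi(B)$, and this space contains $V^\sigma-V^\pi$.
* **(F3)** If the sets $B_i$ partition $B$ and $f\in\mathcal H_\pi(B)$, then $f=\sum_if_i$ with $f_i=G_\pi\mathbb 1_{B_i}(\mathrm{Id}-\gamma P_\pi)f\in\mathcal H_\pi(B_i)$. Moreover $\|f_i\|_\infty\le2H\|f\|_\infty$.
* **(F4)** We have $V^\sigma-V^\pi=G_\sigma g$, where $g(s)=Q^\pi(s,\sigma(s))-V^\pi(s)$.

Theorem 1 follows from a local statement that we will use again.

**Proposition 1.** If $\mathrm{rg}_\pi(s)\ge\eta$ for all $s\in B$, where $0<\eta\le2$, then $\{Pf:f\in\mathcal H_\pi(B)\}$ is contained in a feature space of order at most $CdH\log(4/\eta)$.

*Proof of Theorem 1.* Take $B=\mathcal S$. The resulting space contains every $Pf$, hence every $p(s'|\cdot,\cdot)$. After we add a basis of the column space of $Q^\pi$ to the state features, it also contains $r=Q^\pi-\gamma PV^\pi$. ∎

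### A.2 A rank bound from one point in each orthant

**Lemma 1.** Let $M(u)=\sum_{i=1}^nu(i)M_i$, where the $M_i$ are real matrices. Suppose that for each $\xi\in\{\pm1\}^n$ there is $u_\xi$ with
$$1\le\xi_iu_\xi(i)\le\Lambda\ \text{ for all }i,\qquad \operatorname{rank}M(u_\xi)\le d .$$
Then $\operatorname{rank}M(u)\le8\Lambda^4d$ for all $u\in\mathbb R^n$.

*Proof.* Let $M(u_0)$ have rank $R\ge1$. Passing to a submatrix, we may assume that all matrices are $R\times R$ and that $M(u_0)$ is invertible.

*Step 1: scaling.* The vectors $u_\xi$ span $\mathbb R^n$, since $\langle v,u_\xi\rangle\ge\|v\|_1$ when $\xi$ is the sign vector of $v$. Hence $\Phi(M)=\max_\xi\|M(u_\xi)\|_{\mathrm F}$ is a norm on tuples $(M_i)_i$.

Consider the closure of $\{(LM_iL')_i:\det L=\det L'=1\}$. It is invariant under these multiplications. On it, the rank hypotheses still hold and $\det M(u_0)$ keeps its nonzero value. So $\Phi$ attains a positive minimum there. Replace $M$ by a minimizer, and rescale so that $\Phi(M)=1$.

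Let $N_1,N_2,\dots$ be those matrices $M(u_\xi)$ that have norm one. We claim that some probability vector $w$ satisfies
$$\sum_jw_jN_jN_j^\top=\sum_jw_jN_j^\top N_j=\mathrm{Id}/R. \tag{2}$$
Otherwise, zero is strictly separated from the pairs of traceless symmetric matrices $(N_jN_j^\top-\mathrm{Id}/R,\ N_j^\top N_j-\mathrm{Id}/R)$. This gives traceless symmetric $Y,Y'$ with
$$\operatorname{tr}(YN_jN_j^\top)+\operatorname{tr}(Y'N_j^\top N_j)<0\quad\text{for all }j.$$
The left side is half the derivative of $\|e^{tY}N_je^{tY'}\|_{\mathrm F}^2$ at $t=0$. A small $t>0$ would then decrease $\Phi$, which is a contradiction.

*Step 2: a random test matrix.* Let $X=\sum_j\sqrt{w_j}\,z_jN_j$, with independent standard Gaussians $z_j$. Write $\|\cdot\|_{(q)}$ for the Schatten $q$-norm. By Wick's formula,
$$\mathbb E\|X\|_{(4)}^4=\sum_{j,l}w_jw_l\operatorname{tr}\!\big[N_jN_j^\top N_lN_l^\top+N_jN_l^\top N_lN_j^\top+(N_jN_l^\top)^2\big]\le\frac3R .$$
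Indeed, the first two sums equal $1/R$ by (2), and the third is at most the second because $\operatorname{tr}(Z^2)\le\operatorname{tr}(ZZ^\top)$.

Choose $\xi_i$ to be the sign of $\langle M_i,X\rangle$. The matrix $M(u_\xi)$ has rank at most $d$ and Frobenius norm at most one, so
$$\sum_i|\langle M_i,X\rangle|\le\langle M(u_\xi),X\rangle\le\|M(u_\xi)\|_{(4/3)}\|X\|_{(4)}\le d^{1/4}\|X\|_{(4)} .$$
The left side therefore has expectation at most $(3d/R)^{1/4}$.

For a lower bound, note that $1=\langle N_j,N_j\rangle\le\Lambda\sum_i|\langle M_i,N_j\rangle|$ for each $j$. With $c_0=\mathbb E|z_1|$,
$$\mathbb E\sum_i|\langle M_i,X\rangle|=c_0\sum_i\Big(\sum_jw_j\langle M_i,N_j\rangle^2\Big)^{1/2}\ge c_0\sum_jw_j\sum_i|\langle M_i,N_j\rangle|\ge\frac{c_0}\Lambda .$$
Since $c_0^4>3/8$, we conclude that $R\le8\Lambda^4d$. ∎

### A.3 Isolated sets

Fix $\pi$ and an alternative action $a_s$ at each state. Let $\pi^s$ be $\pi$ with its action at $s$ replaced by $a_s$, and put $\Delta_s=V^{\pi^s}(s)-V^\pi(s)$. Facts (F1), (F2), (F4) and $G_{\pi^s}(s,s)\ge1$ give
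$$|Q^\pi(s,a_s)-V^\pi(s)|\le|\Delta_s|=\|V^{\pi^s}-V^\pi\|_\infty\le2. \tag{3}$$
For $s\in I\subseteq\mathcal S$, define
$$h_I(s)=\mathbb E_s^\pi[\gamma^{\tau_{I\setminus\{s\}}}]+\mathbb E_s^{\pi^s}[\gamma^{\tau_{I\setminus\{s\}}}].$$
We call $I$ *isolated at scale* $\Delta>0$ if $\Delta\le|\Delta_s|\le4\Delta$ and $h_I(s)\le1/33$ for all $s\in I$.

**Lemma 2.** Let $I$ be isolated at scale $\Delta$. For $\xi\in\{\pm1\}^I$, let $\sigma_\xi$ play $a_s$ at the states $s\in I$ with $\xi_s\Delta_s>0$, and follow $\pi$ elsewhere. Then $u_\xi=V^{\sigma_\xi}-V^{\sigma_{-\xi}}$ belongs to $\mathcal H_\pi(I)$, and
$$\Delta/2\le\xi_su_\xi(s)\le9\Delta/2\qquad\text{for all }s\in I.$$

*Proof.* Let $\sigma=\sigma_\xi$ and $f=V^\sigma-V^\pi\in\mathcal H_\pi(I)$. Fix $s\in I$. If $\sigma$ switches at $s$, put $\pi'=\pi^s$ and $\chi_s=1$. Otherwise put $\pi'=\pi$ and $\chi_s=0$.

The policies $\sigma$ and $\pi'$ agree outside $I\setminus\{s\}$. By (F1), (F2) and (3),
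$$|f(s)-\chi_s\Delta_s|=|V^\sigma(s)-V^{\pi'}(s)|\le\tfrac1{33}\|V^\sigma-V^{\pi'}\|_\infty\le\tfrac1{33}(\|f\|_\infty+4\Delta).$$
The norm of $f$ is attained on $I$, so $\|f\|_\infty\le4\Delta+\frac1{33}(\|f\|_\infty+4\Delta)$. Hence $\|f\|_\infty+4\Delta\le33\Delta/4$ and $|f(s)-\chi_s\Delta_s|\le\Delta/4$.

Exactly one of $\sigma_\xi,\sigma_{-\xi}$ switches at $s$. Subtracting their two estimates gives $\big|\xi_su_\xi(s)-|\Delta_s|\big|\le\Delta/2$. ∎

For $s'\ne s$, write $h(s,s')=h_{\{s,s'\}}(s)$, and set $h(s,s)=0$. Distinct states have distinct hitting times whenever these are finite, so
$$h_I(s)\le\sum_{s'\in I}h(s,s'),\qquad\sum_{s'}h(s,s')<2H. \tag{4}$$

**Lemma 3 (Ball; cf. [12]).** Any set of states can be partitioned into $\lceil132H\rceil$ classes $I$, each satisfying $h_I(s)\le1/33$ for all $s\in I$.

*Proof.* We may assume that the set has at least two states. Increase the off-diagonal entries of $h$ on this set so that they are positive and all row sums equal $2H$. Let $w>0$ be the stationary distribution of $h/(2H)$. Give the edge $\{s,s'\}$ the weight $w_sh(s,s')+w_{s'}h(s',s)$. The total weight at $s$ is then $4Hw_s$.

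Among colorings with $m=\lceil132H\rceil$ colors, choose one of least monochromatic weight. Recoloring $s$ cannot improve it, so the monochromatic weight at $s$ is at most $4Hw_s/m\le w_s/33$. Divide by $w_s$ and apply (4). ∎

### A.4 Proof of Proposition 1

Choose $a_s$ attaining the range. By (3), $\eta\le|\Delta_s|\le2$ on $B$. Split $B$ into at most $\log_2(4/\eta)$ dyadic levels of $|\Delta_s|$, and apply Lemma 3 to each level. This partitions $B$ into $O(H\log(4/\eta))$ isolated sets.

Let $I$ be one of them. By (F1), we may identify $\mathcal H_\pi(I)$ with $\mathbb R^I$. The matrix $\gamma Pu_\xi=Q^{\sigma_\xi}-Q^{\sigma_{-\xi}}$ has rank at most $2d$. By Lemma 2, the vectors $2u_\xi/\Delta$ satisfy the hypothesis of Lemma 1 with $\Lambda=9$. So every matrix in the linear space $P\mathcal H_\pi(I)$ has rank at most $16\cdot9^4d$.

Following [6], take $X_0$ of maximal rank in this space, and choose bases in which $X_0=\mathrm{diag}(\mathrm{Id},0)$. Let $X$ be in the space. Border the identity block with a further row $i$ and column $j$. The corresponding minor of $X_0+tX$ equals $tX_{ij}+O(t^2)$ and vanishes identically. The lower right block of $X$ is therefore zero.

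Thus $P\mathcal H_\pi(I)$ lies in the feature space defined by the column and row spaces of $X_0$, which has order $O(d)$. By (F3), the sum of these spaces over $I$ contains $P\mathcal H_\pi(B)$. ∎

## B Proof of Theorem 2

Put $T=\lfloor(H/6)\ln(1/(3\eta))\rfloor\ge1$, $n=3T$ and $N=d(T+1)$. There are $N$ actions, divided into $d$ equal groups with indicator vectors $e_1,\dots,e_d\in\mathbb R^N$.

*The chain.* The first states are $0,\dots,n$. An action of group 1 moves from $j\ge1$ to $j-1$, and at $0$ it loops with reward $1-\gamma$. Every other action moves to $n$. All other chain rewards are zero.

For a given policy, let $J$ be the smallest chain state where it does not use group 1, with $J=n+1$ if there is none. Its value at $j$ is $\gamma^j\mathbb 1\{j<J\}$, and every $J\in\{0,\dots,n+1\}$ occurs. The chain rows of its value matrix lie in $\mathrm{span}(e_1,\mathbf 1)$.

*The matrices to be planted.* Choose $x,y\in\mathbb R^3$ with $x_1y_1\ne0$ and
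$$\sum_{l=1}^3\gamma^{-l}x_l=\sum_{l=1}^3\gamma^{-l}y_l=\sum_{l=1}^3\gamma^{-l}x_ly_l=0 .$$
For the inner product with weights $\gamma^{-l}$, a generic orthogonal basis of the plane orthogonal to $(1,1,1)$ has these properties.

Choose orthonormal vectors $w_{t,i}\in\mathbb R^N$, for $1\le t\le T$ and $3\le i\le d$, orthogonal to all the $e_i$. Set $w_{t,1}=0$ and $w_{t,2}=-\sum_{i\ge3}w_{t,i}$. Let $Z=\sum_ie_ie_i^\top$ and $E_0=E_{n+1}=0$. For a small $\lambda>0$ and $J=3(t-1)+l$ with $l\in\{1,2,3\}$, define $E_J$ by
$$Z+E_J=\sum_{i=1}^d(e_i+\lambda x_lw_{t,i})(e_i+\lambda y_lw_{t,i})^\top .$$
The choice of $x,y$ gives $\sum_J\gamma^{-J}E_J=0$.

*The probe states.* Add $N$ states with reward matrix $Z$ and with transitions to the chain given by
$$p(j|\cdot,\cdot)=\tfrac1{n+1}\mathbf 1\mathbf 1^\top+\gamma^{-j-1}(E_{j+1}-E_j),\qquad 0\le j\le n.$$
The corrections sum to $(1-1/\gamma)\sum_J\gamma^{-J}E_J=0$, so these are probabilities for small $\lambda$. By telescoping, the probe rows of the value matrix equal $Z+E_J+c_J\mathbf 1\mathbf 1^\top$, with $c_J\in[0,1]$.

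*Rank and conditioning.* The span of the $d$ vectors $e_i+\lambda y_lw_{t,i}$ contains $e_1$ and $\mathbf 1$, so it contains all rows of the value matrix. For $J\in\{0,n+1\}$, the same holds with the vectors $e_i$. Hence the rank is at most $d$.

At $\lambda=0$, all entries lie in $[0,2]$ and the $d$-th singular value is at least $N/d$. Since $S\le2N$, the condition number is at most $2\sqrt2\,d$ and the spikiness at most $2\sqrt{2d}$. By continuity, for small $\lambda$ the rank is exactly $d$, the stated bounds hold, and all entries are at most 3 in absolute value.

*Ranges.* Take a policy with $J=n$. Chain state $j$ has range $\gamma^j$, and the probe ranges tend to 1 as $\lambda\to0$. Divide all rewards by 3 to meet our normalization. Since $\ln(1/\gamma)\le2/H$, all ranges are at least $\gamma^{3T}/3\ge\eta$.

*Latent dimension.* Sum the value matrices for $J=1,4,\dots,3T-2$. The sum lies in a feature space of order $k^\star$. Project its probe block, on both sides, orthogonally to the $e_i$. The result is a nonzero multiple of $\sum_{t,i}w_{t,i}w_{t,i}^\top$, which has rank $T(d-2)$. Hence $2k^\star\ge T(d-2)\ge S/12$, which gives both bounds. ∎

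## C Approximate Structure Analysis

### C.1 Proof of Theorem 3(i)

Fix a policy $\pi_0$ and write $\mathcal H_0=\mathcal H_{\pi_0}$. Let $\omega(D)=\mathbb E\sum_{t\ge1}\gamma^t\mathbb 1\{s_t\in D\}$, where $(s_0,a_0)\sim\nu$ and $\pi_0$ is followed afterwards. This measure has mass at most $H$. If $f\in\mathcal H_0(B\cup D)$ vanishes on $B$, then
$$\|\gamma Pf\|_\nu\le\|f\|_\infty\sqrt{\omega(D)}. \tag{5}$$
Indeed, by (F1), $|\gamma Pf(s,a)|$ is at most $\|f\|_\infty$ times the discounted probability of reaching $D$ after taking $a$ in $s$. This probability lies in $[0,1]$ and has $\nu$-mean at most $\omega(D)$.

Set
$$\theta=(\varepsilon/12)^2,\qquad\zeta=\frac{\varepsilon\theta}{12H^2},\qquad T=\lceil4H/\zeta^2\rceil,\qquad\eta=\frac{\varepsilon}{3HT}.$$
Let $k_0=O(dH\log(2H/\varepsilon))$ be the bound of Proposition 1 for this $\eta$. Call $B$ *good* if some feature space $\mathcal L_B$ of order $k_0$ satisfies
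$$\mathrm{dist}_\nu(\gamma Pf,\mathcal L_B)\le\zeta\|f\|_\infty\qquad\text{for all }f\in\mathcal H_0(B).$$

*Step 1: for each $\pi$, there is a policy $\sigma$ that equals $\pi_0$ outside a good set and satisfies $\|V^\sigma-V^\pi\|_\infty\le\varepsilon/3$.*

Start from $B_0=\mathcal S$. Let $\sigma_t$ equal $\pi$ on $B_t$ and $\pi_0$ elsewhere, and put
$$B_{t+1}=\{s\in B_t:\mathrm{rg}_{\sigma_t}(s)\ge\eta\}.$$
By (F4), $\|V^{\sigma_{t+1}}-V^{\sigma_t}\|_\infty\le H\eta$. The sets decrease, so some $t<T$ has $\omega(B_t\setminus B_{t+1})\le H/T$. Take $\sigma=\sigma_t$, which has the required accuracy.

It remains to show that $B_t$ is good. Given $f\in\mathcal H_0(B_t)=\mathcal H_\sigma(B_t)$, let $f'\in\mathcal H_\sigma(B_{t+1})$ agree with $f$ on $B_{t+1}$. Proposition 1 puts $Pf'$ in a feature space of order $k_0$ that does not depend on $f$. The difference $f-f'$ lies in $\mathcal H_0(B_t)$ and vanishes on $B_{t+1}$. By (5),
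$$\|\gamma P(f-f')\|_\nu\le2\|f\|_\infty\sqrt{H/T}\le\zeta\|f\|_\infty .$$

*Step 2: a few good sets nearly cover each of the others.* Select good sets one at a time, as long as one can be found that adds more than $\theta$ to the $\omega$-mass of their union. At most $H/\theta$ are selected. Their union $B^*$ satisfies $\omega(B\setminus B^*)\le\theta$ for every good $B$.

Let $\mathcal L$ be the sum of their feature spaces, enlarged to contain $Q^{\pi_0}$. Its order is at most $d+k_0H/\theta$, as required.

*Step 3: the error.* Given $\pi$, take $\sigma$ and its good set $B$ from Step 1. Then $f=V^\sigma-V^{\pi_0}$ lies in $\mathcal H_0(B)$, has norm at most 2, and satisfies
$$\|Q^\pi-Q^{\pi_0}-\gamma Pf\|_\infty\le\varepsilon/3.$$
Let $f^*\in\mathcal H_0(B^*)$ agree with $f$ on $B^*$. By (5), $\|\gamma P(f-f^*)\|_\nu\le4\sqrt\theta=\varepsilon/3$.

By (F3), $f^*$ is a sum of at most $H/\theta$ functions of norm at most $4H$, each belonging to $\mathcal H_0(B')$ for a selected set $B'$. Therefore $\mathrm{dist}_\nu(\gamma Pf^*,\mathcal L)\le4H^2\zeta/\theta=\varepsilon/3$. Adding the three errors completes the proof. ∎

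### C.2 Proof of Theorem 3(ii)

Choose powers of two $m,q$ with $m\le d-5<2m$ and $1/(24\varepsilon)<q\le1/(12\varepsilon)$. Define $D$ by $2^D=4q^2$. The assumption on $H$ gives $H\ge2(D+1)$, hence $\gamma^{D+1}\ge1/2$.

Take states $(\ell,i)$ for $0\le\ell\le D$ and $0\le i\le2^\ell$. The states $(0,0)$ and $(0,1)$ are absorbing. The only nonzero reward is $1-\gamma$, at $(0,0)$. From $(\ell+1,i)$, action 1 leads to $(\ell,\lfloor i/2\rfloor)$ and every other action leads to $(\ell,\lceil i/2\rceil)$.

By induction on the level, each policy has values $\gamma^D\mathbb 1\{i\le J\}$ on level $D$ for some $J$, and every $J\in\{0,\dots,2^D-1\}$ occurs. The rows of the value matrix at all these states lie in a fixed two-dimensional space.

Use $mq^3$ actions and add $mq^3$ probe states. Divide the probe pairs into a $q\times q$ grid of square blocks, numbered row by row. Let $F$ be a Hadamard matrix of order $m$, and let $z_1,\dots,z_{q^2}\in\{\pm1\}^{q^2}$ be orthogonal. Let $Y_j$ equal $F\otimes z_jz_j^\top$ on block $j$ and zero elsewhere. A pair in block $j$ moves to $(D,2j-1)$ if its entry in $Y_j$ is $+1$, and to $(D,2j)$ otherwise.

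The probe part of a value matrix is then $\gamma^{D+1}X_J$, where $X_J$ indicates the pairs sent to an index at most $J$. For $j\le q^2$, the matrix $X_{2j}$ indicates the first $j$ blocks and has rank at most 2. The matrix $X_{2j-1}$ has rank at most $m+3$. For $J\ge2q^2$, $X_J$ is constant. So the MDP has rank at most $m+5\le d$.

Let $\nu$ be uniform on the probe pairs, and suppose that a feature space of order $k$ achieves error $\varepsilon$. Since $Y_j=2X_{2j-1}-X_{2j-2}-X_{2j}$, each $Y_j$ is within $8\varepsilon$ of that space.

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto its state features, restricted to the probes, and onto its action features. The squared Frobenius distance from $Y_j$ to the space is at least $\|Y_j\|_{\mathrm F}^2-\|\Pi Y_j\|_{\mathrm F}^2-\|Y_j\Pi'\|_{\mathrm F}^2$. Each $Y_j$ has $m$ equal nonzero singular values. Their column spaces are mutually orthogonal, and so are their row spaces. Thus
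$$\sum_{j=1}^{q^2}\frac{\|\Pi Y_j\|_{\mathrm F}^2+\|Y_j\Pi'\|_{\mathrm F}^2}{\|Y_j\|_{\mathrm F}^2}\le\frac{2k}m .$$
If $k\le mq^2/4$, some $Y_j$ is at $\nu$-distance at least $\|Y_j\|_\nu/\sqrt2=1/(\sqrt2q)>8\varepsilon$, a contradiction. Hence $k>mq^2/4\ge cd/\varepsilon^2$. ∎

## D Sample Complexity Analysis

### D.1 Evaluating a policy from stored samples

A *batch* draws $K$ states $\mathcal S_0$ and $K$ actions $\mathcal A_0$ uniformly with replacement. It stores $n$ transitions at every pair of the skeleton $(\mathcal S_0\times\mathcal A)\cup(\mathcal S\times\mathcal A_0)$, and at all pairs $(s,\pi(s))$ and $(s,a_s)$. The next lemma is a variant of the skeleton estimators in [1, 2, 3].

**Lemma 4.** Let $\sigma$ be independent of the batch, with $\sigma(s)\in\{\pi(s),a_s\}$ for all $s$. For suitable $K=\widetilde O(\beta^2)$ and $n=\widetilde O(\beta^4H^2/\zeta^2)$, the batch yields estimates of $V^\sigma$ and $Q^\sigma$ with entry-wise error at most $\zeta$, with probability at least $1-\delta$.

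*Proof.* Let $Q=Q^\sigma=U\Sigma W^\top$ be a compact SVD. Its least singular value is at least $\|Q\|_{\mathrm F}/(\kappa\sqrt d)\ge\sqrt{SA}\|Q\|_\infty/\beta$. Hence $\|U_{s,:}\|_2\le\beta/\sqrt S$ and $\|W_{a,:}\|_2\le\beta/\sqrt A$.

The matrix Chernoff bound [14] states that the average of $K$ i.i.d. positive semidefinite matrices of size at most $d$, with mean $\mathrm{Id}$ and norm at most $\beta^2$, dominates $\mathrm{Id}/2$ except with probability $de^{-K/(8\beta^2)}$. Apply it to $SU_{s,:}^\top U_{s,:}$, $s\in\mathcal S_0$. Each row of $Q$ is then a combination of the sampled rows with coefficients of $\ell_2$ norm at most $\beta\sqrt{2/K}$, hence of $\ell_1$ norm at most $b=\sqrt2\beta$. The same holds for columns. So every $y$ in the row space satisfies $\|y\|_\infty\le b\|y_{\mathcal A_0}\|_\infty$.

By Hoeffding's inequality, $|\hat r+\gamma\widehat PV^\sigma-Q|\le z/H$ at all stored pairs, where $z=\widetilde O(H/\sqrt n)$. The value $\widehat V$ of $\sigma$ in the empirical model thus has error at most $z$. So does $\widetilde Q=\hat r+\gamma\widehat P\widehat V$ on the skeleton.

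For each $s$, use linear programming to find $x_s$ with
$$\|x_s\|_1\le b,\qquad\|\widetilde Q_{s,\mathcal A_0}-x_s^\top\widetilde Q_{\mathcal S_0,\mathcal A_0}\|_\infty\le(1+b)z .$$
The true coefficients are feasible. Estimate row $s$ by $x_s^\top\widetilde Q_{\mathcal S_0,:}$. The vector $Q_{s,:}-x_s^\top Q_{\mathcal S_0,:}$ lies in the row space and is bounded by $2(1+b)z$ on $\mathcal A_0$. The error is therefore at most $2b(1+b)z+bz\le10\beta^2z$. Choose $n$ so that $10\beta^2z\le\zeta$. ∎

### D.2 Proof of Theorem 4

The algorithm makes polynomially many estimates. We divide $\delta$ among them, which affects only logarithms, and argue on the event that all succeed.

*Phase 1.* Estimate $Q^\pi$ to accuracy $\eta/8$ by Lemma 4; no alternative actions are needed for this. Let $a_s$ maximize $|\widehat Q^\pi(s,a)-\widehat Q^\pi(s,\pi(s))|$. By (3), $|\Delta_s|\ge\eta/2$.

Estimate each $\Delta_s$ within $\eta/8$ by truncated rollouts, using $\widetilde O(SH/\eta^2)$ samples in total. Give $s$ the level $\ell$ for which $2^\ell\le|\widehat\Delta_s|<2^{\ell+1}$. With $\Delta=\frac45\,2^\ell$, we have $\Delta\le|\Delta_s|\le4\Delta$, and so $\Delta\ge\eta/8$.

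Color the states independently and uniformly with $\lceil264H\rceil$ colors. By (4) and Markov's inequality, the class $I$ of a given state $s$ satisfies $h_I(s)\le2/132$ with probability at least $1/2$. Estimate $h_I(s)$ within $1/132$ by rollouts, and accept $s$ if the estimate is at most $3/132$. An accepted state has $h_I(s)\le1/33$. After $O(\log(S/\delta))$ independent colorings, every state has been accepted, at a total cost of $\widetilde O(SH)$ samples.

Group the states by their first accepting round, their color in that round, and their level. Shrinking $I$ can only decrease $h_I(s)$, so all the resulting cells are isolated. Let $N=\widetilde O(H)$ be a deterministic bound on their number.

*Phase 2.* Put $b_t=2H(19/20)^t$, and let $L$ be the first $t$ with $b_t\le\varepsilon/(2N)$. Store independent batches numbered $0,\dots,L$, each with accuracy
$$\zeta=\frac{\varepsilon\eta}{5200\,HN}.$$
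Since $L$ is logarithmic, Lemma 4 gives the stated sample size.

*Phase 3.* Write $f=\sum_If_I$ as in (F3). Compute $\hat f_I$ by the same formula, with the empirical matrix $\widehat P_\pi$ of batch 0. Then
$$(\mathrm{Id}-\gamma\widehat P_\pi)(\hat f_I-f_I)=\gamma(\widehat P_\pi-P_\pi)f_I-\gamma\mathbb 1_I(\widehat P_\pi-P_\pi)f .$$
Both $f$ and $f_I$ are independent of this batch, and $\|f_I\|_\infty\le2H$. Hoeffding's inequality gives $\|\hat f_I-f_I\|_\infty\le3Hz\le H\zeta$, with $z$ as in Lemma 4.

Fix a cell $I$ with scale $\Delta$. Set $\lambda_t=b_t/(5\Delta)$, $v_0=f_I$ and $\hat v_0=\hat f_I$. For $t<L$, let $\xi^t$ be the sign vector of $\hat v_t$ on $I$. Use batch $t+1$ to evaluate the policies $\sigma_{\pm\xi^t}$ of Lemma 2, which are independent of that batch. This gives an estimate $\hat u_{\xi^t}$ of $u_{\xi^t}$. Define
$$v_{t+1}=v_t-\lambda_tu_{\xi^t},\qquad\hat v_{t+1}=\hat v_t-\lambda_t\hat u_{\xi^t}.$$
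We have $\sum_t\lambda_t\le64H/\eta$ and $\eta\le2$. Hence, for $t<L$,
$$\|\hat v_t-v_t\|_\infty\le130H\zeta/\eta=\varepsilon/(40N)\le b_t/20 .$$

We show by induction that $\|v_t\|_\infty\le b_t$. This holds at $t=0$ by (F3). For $s\in I$, Lemma 2 gives $\lambda_t\xi^t_su_{\xi^t}(s)\in[b_t/10,\,9b_t/10]$. If $\xi_s^tv_t(s)\ge0$, then $|v_{t+1}(s)|\le9b_t/10$. Otherwise the estimated sign is wrong, so $|v_t(s)|\le b_t/20$ and $|v_{t+1}(s)|\le19b_t/20$. Since $v_{t+1}\in\mathcal H_\pi(I)$, (F1) extends the bound to all states.

By construction,
$$\gamma Pf_I=\sum_{t<L}\lambda_t\big(Q^{\sigma_{\xi^t}}-Q^{\sigma_{-\xi^t}}\big)+\gamma Pv_L .$$
The algorithm drops the last term, substitutes the estimated value matrices, and sums over the cells. Its error is at most $N(b_L+128H\zeta/\eta)\le\varepsilon$. ∎

### D.3 Proof of Corollary 1

Store $T=\lceil H\ln(4H/\varepsilon)\rceil$ independent copies of the dataset, each with accuracy $\varepsilon/(4H^2)$ and failure probability $\delta/T$. Start from $Q_0=0$. At step $t$, let $f_t$ be the vector of row maxima of $Q_t$, clipped to $[-1,1]$. Let $Q_{t+1}$ be $r'$ plus the estimate of $\gamma Pf_t$ from a copy not yet used.

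Let $Q'^\star$ be the optimal value matrix for $r'$. By contraction,
$$\|Q_T-Q'^\star\|_\infty\le\gamma^T+\frac{\varepsilon}{4H}\le\frac{\varepsilon}{2H}.$$
A greedy policy for $Q_T$ loses at most $2H$ times this quantity, so it is $\varepsilon$-optimal. ∎
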